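\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\Adj}{\mathcal{A}}
\newcommand{\is}{\mathsf{s}}
\newcommand{\io}{\mathsf{o}}
\newcommand{\eps}{\varepsilon}

\title{Short-Step Methods Can Need Doubly Exponentially Many Restarts
for the Extreme Z-Eigenvalue of a Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From a uniformly random initial point, the CEST algorithm of Chang, Chen, and Qi
finds an extreme eigenvalue of a hypergraph tensor with positive probability.
We show that this probability can be doubly exponentially small.
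For every $k\ge3$ and all large $n$, we construct a connected $k$-uniform
hypergraph with at most $n$ vertices and $n$ edges on which gradient ascent with
short steps converges to the largest Z-eigenvalue of the adjacency tensor with
probability at most $2^{-2^{\Omega(\sqrt n)}}$.
This covers the shifted power method with a large constant shift.
It covers CEST when the even order $k$ exceeds a constant depending on the
safeguard parameter of CEST, and for every even $k\ge4$ when the tensor is
multiplied by a small constant.
Conversely, for fixed $k$, CEST finds this eigenvalue with probability at least
$2^{-2^{O(n)}}$ on every hypergraph.
In the cases covered, and for fixed $k$, the worst-case probability of reaching a
relative error $\eps$ is $\eps^{\Theta(n)}$ whenever
$2^{-\delta n}\le\eps\le\delta$, where $\delta>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

Eigenvalues of symmetric tensors were introduced by Qi \cite{Qi} and Lim
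\cite{Lim} in 2005. Through the adjacency tensor of Cooper and Dutle \cite{CD},
they have become a standard tool for uniform hypergraphs. The largest
Z-eigenvalue is the maximum of a homogeneous polynomial on the unit sphere, and
for general tensors it is NP-hard to compute \cite{HL}.

Two kinds of algorithms are available. Methods of real algebraic geometry find
this maximum exactly, in time $2^{O(n)}$ for a hypergraph of fixed order with $n$
vertices \cite{BPR}. Local methods, such as the shifted power method of Kolda and
Mayo \cite{KM}, have cheap iterations and are run from many random initial
points. Chang, Chen, and Qi \cite{CCQ} designed a local method, CEST, that
handles millions of vertices. They proved \cite[Section 5.3]{CCQ} that $M$
independent runs find the extreme eigenvalue with probability at least
$1-(1-\varsigma)^M$, where $\varsigma>0$ depends on the hypergraph. They did not
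estimate $\varsigma$. Chang et al.\ \cite{CDQY} later obtained a guarantee of the
same kind for $p$-spectral radii.

The closest quantitative results concern dense random tensors. Ge and Ma
\cite{GM} gave positive results for random overcomplete tensors. Ben Arous et
al.\ \cite{BGJ} and Wu and Zhou \cite{WZ} studied the signal strength that
gradient dynamics and power iteration need in the spiked tensor model. In the
worst case, NP-hardness suggests that $\varsigma$ can be small. That evidence is
conditional, and a hardness assumption cannot give a running time beyond the
$2^{O(n)}$ of the exact methods. We know of no earlier unconditional bound that
makes $\varsigma$ superexponentially small for a hypergraph.

How many restarts can a hypergraph force?

In this paper, we prove that doubly exponentially many may be needed. Our
examples are connected, unweighted, $k$-partite hypergraphs with at most $n$
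vertices and $n$ edges. Outside a set of initial points of measure
$2^{-2^{\delta\sqrt n}}$, no sequence of short gradient steps approaches the
largest Z-eigenvalue of the adjacency tensor. The steps may be chosen adaptively,
and their number is unlimited. On these hypergraphs CEST takes short gradient
steps if the even order $k$ is a sufficiently large constant, or if $k\ge4$ is
even and the tensor is scaled by a small constant. In both cases the safeguard of
CEST rejects every L-BFGS update. Restarting CEST until it succeeds is then
asymptotically slower than exact algebraic computation. We also prove
$\varsigma\ge2^{-2^{O(n)}}$ for fixed $k$, so nothing worse than a double
exponential occurs for this eigenvalue.

The construction also applies to approximation. For
$2^{-\delta n}\le\eps\le\delta$, it gives hypergraphs on which short steps reach
a relative error $\eps$ with probability at most $\eps^{\delta n}$. A random
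initial point already has this accuracy with probability $\eps^{O(n)}$ when $k$
is fixed. Thus, in the worst case, the iteration improves on blind sampling by at
most a constant factor in the exponent.

The following model, which is not used in the proofs, explains the construction.
Up to constants, the merit function along its valley resembles
\[
 (1-\sigma^2)(y^4-\rho^4y^2)+\sigma^2\rho^2y^2 .
\]
Here $\rho$ is tiny, and $\sigma$ is the norm of the iterate on a large set of
vertices that we call the \emph{decoy}. The minimum is negative, but negative
values require $\sigma<\rho$. The segment $y=0$ is flat, so an iterate that
arrives there with a larger $\sigma$ stays there. The main difficulty is global:
a trajectory might lose the decoy while it lingers near a saddle point. We
exclude this by a deterministic argument which applies whenever one Gram
determinant of the initial point is not tiny.

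Several ingredients are known. Repeated squaring is the classical source of
doubly exponentially small numbers; see \cite[Example 13]{JPT}. Passing from a
sum of squares to a form of order three is standard in hardness proofs \cite{HL}.
The balancing of block norms under gradient descent is familiar from multilayer
models \cite{DHL}, and our last step is the length argument of \L ojasiewicz
\cite{AMA}.

Section 2 recalls the algorithms. Section 3 constructs the hypergraphs, and
Section 4 analyzes the iterates. The probability bounds are stated and proved in
Section 5. Section 6 lists the questions that remain open.

\section{Preliminary on Z-eigenvalues and short steps}

Let $G$ be a $k$-uniform hypergraph, or $k$-graph, with at least one edge. Its
adjacency tensor $\Adj$ is the symmetric tensor with
\[
 F(x)\equiv\Adj x^k=k\sum_{e\in E(G)}\prod_{i\in e}x_i .
\]
The Z-eigenvalues of $\Adj$ are the critical values of $F$ on the unit sphere. We
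denote the largest one by $\lambda$. It is also the maximum of $|F|$ on the
sphere. If $G$ is $k$-partite, negating the entries in one part turns $F$ into
$-F$. Our examples therefore apply equally to the smallest Z-eigenvalue.

By a theorem of Banach \cite{Ban}, a symmetric multilinear form on a Euclidean
space has the same norm as its homogeneous polynomial. Hence
\begin{equation}\label{banach}
 \|\nabla F(x)\|\le k\lambda\|x\|^{k-1},\qquad
 \|\nabla^2F(x)\|\le k(k-1)\lambda\|x\|^{k-2}.
\end{equation}
In particular, the second derivative of $F$ along a unit-speed great circle is at
most $k^2\lambda$ in modulus. Throughout, arithmetic is exact and
$\epsilon_0=10^{-4}$.

\begin{Definition}[Short steps]
Unit vectors $x_1,x_2,\ldots$ form a short-step sequence if
\[
 x_{c+1}=\frac{x_c+\tau_c\nabla F(x_c)}{\|x_c+\tau_c\nabla F(x_c)\|},
 \qquad 0<\tau_c\le\frac{\epsilon_0}{k^2\lambda},\qquad c=1,2,\ldots .
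\]
\end{Definition}

The shifted power method \cite{KM} with shift $\alpha>0$ has this form with
$\tau_c=1/(k\alpha)$. Its steps are short if $\alpha\ge k\lambda/\epsilon_0$.

Next, let $k\ge4$ be even and $\nu>0$. To find the largest Z-eigenvalue of
$\nu\Adj$, CEST minimizes $f(x)=-\nu F(x)/\|x\|^k$ on the sphere. It has
parameters $\eta,\beta,\kappa_\epsilon\in(0,1)$. Put $g_c=\nabla f(x_c)$. The
search direction is $-H_cg_c$, where $H_c$ is an L-BFGS matrix and, as usual,
$H_1=I$. The safeguard in \cite[Section 4.1]{CCQ} gives $H_c=I$ whenever
\begin{equation}\label{safe}
 (g_{j+1}-g_j)^\top(x_{j+1}-x_j)<\kappa_\epsilon\qquad\text{for all }j<c .
\end{equation}
In that case the next iterate is
\[
 x_{c+1}=\frac{(1-\alpha^2\|g_c\|^2)x_c-2\alpha g_c}{1+\alpha^2\|g_c\|^2},
\]
where $\alpha$ is the first of $1,\beta,\beta^2,\ldots$ for which
$f(x_{c+1})\le f(x_c)-\eta\alpha\|g_c\|^2$. In every case, the values $F(x_c)$
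are nondecreasing and converge to a Z-eigenvalue \cite[Section 5.1]{CCQ}.

\begin{Lemma}\label{L:cest}
If $\nu k^2\lambda\le\min\{\epsilon_0/4,\sqrt{\kappa_\epsilon}\}$, then CEST
generates a short-step sequence from every initial point.
\end{Lemma}
\begin{proof}
We have $g_c=-\nu(\nabla F(x_c)-kF(x_c)x_c)$, which is the tangential part of
$-\nu\nabla F(x_c)$. So $\|g_c\|\le\nu k\lambda$. Suppose that $H_c=I$. The trial
step $\alpha=1$ moves along a great circle in the direction $-g_c$ through the
angle $2\arctan\|g_c\|\in[\frac32\|g_c\|,2\|g_c\|]$. It decreases $f$ by at least
$(\frac32-2\nu k^2\lambda)\|g_c\|^2\ge\|g_c\|^2$, so it is accepted. The product
in \eqref{safe} for $j=c$ is at most $(2\nu k\lambda)^2<\kappa_\epsilon$. By
induction, $H_c=I$ for all $c$. Finally, $x_{c+1}$ is a positive multiple of
$(1-\|g_c\|^2-2\nu kF(x_c))x_c+2\nu\nabla F(x_c)$. Thus $0<\tau_c\le4\nu$.
\end{proof}

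\section{Construction of the hypergraphs}

The construction has integer parameters $m\ge1$, $\ell\ge0$, and $r\ge1$. Put
\[
 \rho=2^{-\ell}\,8^{-2^{m-1}} .
\]
The letter $C$ and the notation $O(\cdot)$ refer to absolute constants,
independent of $k,m,\ell,r$. The value of $C$ may change from line to line. We
assume that $\rho$ is smaller than a suitable absolute constant.

\subsection{A biquadratic form}

Let $J=\{0,1,\ldots,m+1\}\cup\{\is,\io\}$, where $\is$ and $\io$ are two further
indices. The variables are
\[
 a,z\in\REAL^J,\qquad b\in\REAL^\ell,\qquad u\in\REAL^r,\qquad
 \zeta=(a,b),\qquad \xi=(\zeta,u).
\]
We write $b_0$ for $a_m$. Let $\Gamma(\zeta,z)$ be the vector whose components
are the bilinear forms
\begin{align}
 &a_iz_j-a_jz_i &&\text{for each two-element set }\{i,j\}\subset J,\label{ga}\\
 &a_0z_0-\textstyle\sum_{j=1}^{m+1}a_jz_j,\label{gb}\\
 &8a_0z_1-a_0z_0\quad\text{and}\quad a_0z_{j+1}-a_jz_j
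   &&\text{for }1\le j<m,\label{gc}\\
 &(2b_i-b_{i-1})z_j &&\text{for }1\le i\le\ell,\ j\in J,\label{gd}\\
 &a_0z_\io-b_\ell z_\is,\label{ge}\\
 &a_\is z_\is\quad\text{and}\quad a_\io z_\io.\label{gf}
\end{align}
Put $E(\zeta,z)=\|\Gamma(\zeta,z)\|^2$. Then $E\le C\|\zeta\|^2\|z\|^2$.

Define $t\in\REAL^J$ by $t_0=1$, $t_j=8^{-2^{j-1}}$ for $1\le j\le m$,
$t_{m+1}=(1-\sum_{j=1}^mt_j^2)^{1/2}$, and $t_\is=t_\io=0$. The map $\Gamma$
vanishes at $a=z=t$, $b_i=2^{-i}t_m$, and there $b_\ell=\rho$. The next lemma
describes all approximate zeros.

\begin{Lemma}\label{L:error}
Let $\zeta$ and $z$ be unit vectors. There is a zero $(\zeta^*,z^*)$ of $\Gamma$
with $|b^*_\ell|\le\rho$ and $a^*_\is=a^*_\io=z^*_\is=z^*_\io=0$ such that
\[
 (\zeta,z)-(\zeta^*,z^*)=V'+V'',\qquad \|V'\|\le CE^{1/2},\qquad \|V''\|\le CE^{1/4}.
\]
Here $V''$ consists of the entries $a_\is,a_\io,z_\is,z_\io$ and is zero
elsewhere. Moreover, $z_\io^2\le C_0(E+\rho^4)$ for an absolute constant $C_0$.
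\end{Lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

Fix an integer $\Lambda\ge3C_0+1$, put $d_*=3C_0\rho^4$, and define
\[
 W(\xi,z)=\Lambda E(\zeta,z)+(\|u\|^2-b_\ell^2)\,z_\io^2 .
\]
For $\|z\|=1$, Lemma \ref{L:error} and homogeneity give
$3C_0E\ge\|\zeta\|^2(3z_\io^2-d_*)$. Since $|b_\ell|\le\|\zeta\|$, we obtain
\begin{equation}\label{Wlow}
 W(\xi,z)\ge E(\zeta,z)+\|\xi\|^2z_\io^2+\|\zeta\|^2(z_\io^2-d_*)
 \qquad\text{if }\|z\|=1 .
\end{equation}

The form $W$ does take negative values. Let $a=z$ agree with $t$, except that
$z_\is=y$ and $z_\io=\rho y$. Let $b_i=2^{-i}t_m$ and $u=0$. Only the components
\eqref{gf} are nonzero, so $W\le2\Lambda y^4-\rho^4y^2$. Take
$y^2=\rho^4/(4\Lambda)$. Since $\|\xi\|^2,\|z\|^2\le3$,
\begin{equation}\label{Wneg}
 \min_{\|\xi\|=\|z\|=1}W(\xi,z)\le-\frac{\rho^8}{72\Lambda}.
\end{equation}

\subsection{From the form to a hypergraph}

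\begin{Lemma}\label{L:real}
There are an absolute integer $K$ and a zero-one matrix $\widetilde B$, with no
zero row and at most $2K$ ones in each column, such that
$B=K^{-1/2}\widetilde B$ satisfies
\[
 \|B(\xi\otimes z)\|^2=\|\xi\|^2\|z\|^2-W(\xi,z)/K,\qquad
 \|B^\top B-I\|\le\epsilon_0 .
\]
A row with a one in a column $u_iz_j$ has no other nonzero entry.
\end{Lemma}
\begin{proof}
We first write $W=-(\xi\otimes z)^\top S(\xi\otimes z)$, where $S$ is a symmetric
integer matrix with nonnegative off-diagonal entries and absolute row sums at
most $C$. Write \eqref{gb} as $\sum_j e_ja_jz_j$ with $e_j\in\{0,\pm1\}$. The
squares of \eqref{ga} and \eqref{gb} add up to
\[
 \sum_{i\ne j}(a_iz_j)^2+\sum_je_j^2(a_jz_j)^2
 -2\sum_{\{i,j\}}(1-e_ie_j)(a_iz_j)(a_jz_i),
\]
which has the required form. Every other component of $\Gamma$ is a monomial or a
difference of two monomials, with coefficients at most $8$. Each monomial occurs
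in a bounded number of these components. The remaining terms of $W$ are diagonal.
This gives $S$, and its rows $u_iz_j$ have no off-diagonal entries.

Choose $K$ so that the absolute row sums of $S$ are at most $\epsilon_0K$. For
each pair of distinct columns $\{i,j\}$, give $\widetilde B$ exactly $S_{ij}$ rows
with ones in these two columns only. For each column $i$, add
$K+S_{ii}-\sum_{j\ne i}S_{ij}$ rows with a one in that column only. Then
$\widetilde B^\top\widetilde B=KI+S$, which proves the lemma.
\end{proof}

\begin{Definition}[The hypergraph]
Let $k\ge3$. The vertices of $G=G_k(m,\ell,r)$ are the rows of $\widetilde B$,
the indices of $\xi$, the indices of $z$, and $k-3$ core vertices. A one of
$\widetilde B$ in column $\xi_iz_j$ gives an edge consisting of its row, the
index $i$ of $\xi$, the index $j$ of $z$, and all core vertices.
\end{Definition}

This $k$-graph is $k$-partite. It is connected, because $\widetilde B$ has no
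zero row or column. Its numbers of vertices and edges are at most
\begin{equation}\label{size}
 k+Cm(m+\ell+r).
\end{equation}

Let $X$ be the vector of row variables, let $\omega=(X,\xi)$, and let $\Pi$ be the
product of the core variables, with $\Pi=1$ if $k=3$. Then
\[
 F=k\sqrt K\,\Pi\,\Phi,\qquad
 \Phi=X^\top B(\xi\otimes z)=\tfrac12\omega^\top A(z)\omega,\qquad
 A(z)=\begin{bmatrix}0&B_z\\ B_z^\top&0\end{bmatrix},
\]
where $B_z\xi=B(\xi\otimes z)$. For a unit vector $z$, all nonzero eigenvalues of
$A(z)$ have modulus in $[1-\epsilon_0,1+\epsilon_0]$. Define
\[
 R(\omega,z)=\frac{2\Phi}{\|\omega\|^2\|z\|},\qquad d=1-R,\qquad
 \lambda_0=k^{1-k/2}\sqrt K .
\]
On the unit sphere, the maximum of $|\Pi|\,\|z\|\,\|\omega\|^2/2$ is $k^{-k/2}$,
by the inequality of arithmetic and geometric means. Therefore
$\lambda=\lambda_0\max R$. Also, $\max R$ is the maximum of
$\|B(\xi\otimes z)\|$ over unit vectors. Since $\rho$ is small, \eqref{Wneg} yields
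\begin{equation}\label{gap}
 \lambda/2\le\lambda_0<(1-\rho^9)\lambda .
\end{equation}

Each variable $u_i$ has its own $N=K(m+4)-1$ rows of $\widetilde B$. Denote their
variables by $X_i\in\REAL^N$. The pair $(X_i,u_i)$ enters $\Phi$ only through a
term $u_iX_i^\top Dz$, where $D$ does not depend on $i$ and
$\|Dz\|^2=\|z\|^2-z_\io^2/K$. The \emph{decoy} is the matrix
$U\in\REAL^{r\times(N+1)}$ with rows $(X_i^\top,u_i)$. We put
\[
 \sigma=\|U\|_F/\|\omega\|,\qquad \mu=\|Dz\|/\|z\|\in[1-\epsilon_0,1].
\]

\subsection{The landscape}

\begin{Lemma}\label{L:land}
Let $\omega$ and $z$ be unit vectors.
\begin{itemize}
\item[(i)] We always have $d\ge-d_*$. If $d\ge d_*$, then $R\le\mu$.
\item[(ii)] If $\sigma\ge5\rho$, then $d\ge0$.
\item[(iii)] If $5\rho\le\sigma\le1/10$ and $d\le d_*$, then
$d^{3/4}\le C\|\nabla R\|$.
\end{itemize}
\end{Lemma}
\begin{proof}
Put $Y=X-B(\xi\otimes z)$ and $\psi=\|u\|^2-b_\ell^2$. By Lemma \ref{L:real},
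\begin{equation}\label{deficit}
 d=\|Y\|^2+W/K=\|Y\|^2+(\Lambda E+\psi z_\io^2)/K .
\end{equation}
From \eqref{Wlow} we get $W\ge E-d_*$, so $d\ge-d_*$. If $z_\io^2\ge d_*$, then
\eqref{Wlow} gives $\|B(\xi\otimes z)\|\le\mu\|\xi\|$, and hence $R\le\mu$. If
$z_\io^2<d_*\le d$, then $\mu\ge1-z_\io^2>R$. This proves (i).

For (ii) and (iii), assume that $\sigma\ge5\rho$ and $d\le d_*$, and that either
$d<0$ or $\sigma\le1/10$. Then $\|Y\|^2\le2d_*$. Since
$\sigma\le\sqrt2\|u\|+\|Y\|$, we have $\|u\|\ge3\rho$.

We claim that $E\le C\rho^4\|\zeta\|^2$. If $d<0$, this follows from $W<0$ and
\eqref{Wlow}. If $\sigma\le1/10$, then
$1\le\|X\|+\|\xi\|\le(2+\epsilon_0)\|\xi\|+\|Y\|$ gives $\|\zeta\|\ge1/3$, while
$E\le(K+1)d_*$. This proves the claim. Lemma \ref{L:error} now gives
$|b_\ell|\le2\rho$, so $\psi\ge5\rho^2$. All three terms in \eqref{deficit} are
thus nonnegative, which proves (ii).

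In case (iii) we have $\|\zeta\|\ge1/3$ and $E\le Cd$. Apply Lemma \ref{L:error}
to $(\zeta/\|\zeta\|,z)$ and rescale. We obtain $V=V'+V''$, with the same bounds,
such that $(\zeta,z)-V$ is a zero of $\Gamma$. Move $(\zeta,z)$ with velocity $V$
and $Y$ with velocity $Y$. Keep $u$ fixed, and set $X=Y+B(\xi\otimes z)/\|z\|$
along this path. The initial speed of $(\omega,z)$ is $O(d^{1/4})=O(\rho)$.
Dots denote initial derivatives. By bilinearity,
\[
 \dot\Gamma=\Gamma(\zeta,z)+\Gamma(V)=\Gamma(\zeta,z)+\Gamma(V'')+O(E^{3/4}).
\]
Each component of $\Gamma(V'')$ is either zero or equal to the same component of
$\Gamma(\zeta,z)$. Hence $\dot E\ge(2-O(\rho))E$. Moreover, $\dot z_\io=z_\io$ and
$\dot\psi=-2b_\ell\dot b_\ell=O(\rho^3)=O(\rho\psi)$. Along the path,
\[
 d=\frac1{\|\omega\|^2}\Big(\|Y\|^2+\frac{\Lambda E+\psi z_\io^2}{K\|z\|^2}\Big).
\]
Therefore $\dot d\ge(2-O(\rho))d\ge d$. Since
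$\dot d\le Cd^{1/4}\|\nabla R\|$, assertion (iii) follows.
\end{proof}

\section{Convergence analysis}

Fix a short-step sequence $\{x_c\}$ on $G_k(m,\ell,r)$. Let $U_1$ be the decoy of
$x_1$, and assume that
\[
 \gamma\equiv\det(U_1^\top U_1)^{1/2}>0 .
\]
First, we eliminate the core and estimate a single step. Second, we follow the
decoy through three phases and show that $\sigma$ stays above $5\rho$ unless
$\gamma$ is tiny.

\subsection{Basic estimates}

If $\nabla F(x_1)=0$, then the sequence is constant and $F(x_c)=0$. Assume
therefore that $\nabla F(x_1)\ne0$. By \eqref{banach}, we have
$\tau_c\|\nabla^2F\|<1$ on the segment from $x_c$ to $x_c+\tau_c\nabla F(x_c)$. By
induction, $F$ has a positive derivative along each such segment. Set
\[
 \tilde x_1=x_1,\qquad
 \tilde x_{c+1}=\|\tilde x_c\|\,(x_c+\tau_c\nabla F(x_c)).
\]
Then $F$ increases strictly along the polygon through these points. So $\Pi$
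vanishes at no more than one point of the polygon, and $F<0$ before that point.
We can thus choose signs $\chi_c$ with $\chi_c\Pi(x_c)\ge0$ such that
$\chi_{c+1}\ne\chi_c$ for at most one $c$, and only if $F(x_c)<0$.

Let $\omega_c$ be the $\omega$-part of $\tilde x_c$, and let $z_c$ be $\chi_c$
times its $z$-part. We drop the index $c$ when we discuss one step. With
$w=\nabla_z\Phi$, a step has the form
\begin{equation}\label{step}
 \omega^+=\omega+hA(z)\omega,\qquad z^+=z+hw,\qquad h\ge0 .
\end{equation}
We have $\omega_{c+1}=\omega^+$ and $z_{c+1}=z^+$, except for at most one
\emph{reflection} $z_{c+1}=-z^+$. By homogeneity and \eqref{gap}, with $0^0=1$,
\[
 h\|(\omega,z)\|\le\tau_ck\sqrt K\,|\Pi(x_c)|
 \le\tau_c\lambda\,k^{k/2}(k-3)^{-(k-3)/2}\le3\tau_c\lambda k^2\le3\epsilon_0 .
\]

A hat denotes normalization. If $z=0$, we let $\hat z$ be any unit vector. The
vector $\omega$ never vanishes. We evaluate $R$, $d$, $\mu$, and $\nabla R$ at
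$(\hat\omega,\hat z)$. Then
\begin{equation}\label{FR}
 F(x_c)=R_c\cdot(\text{a number in }[0,\lambda_0]).
\end{equation}
In particular, a reflection can follow step $c$ only if $R_c<0$. Put
\[
 p=h\|z\|\le3\epsilon_0,\qquad v=A(\hat z)\hat\omega-R\hat\omega,\qquad
 \Delta=\hat z^+-\hat z .
\]
Since $v\perp\hat\omega$ and $\omega^+=\|\omega\|((1+pR)\hat\omega+pv)$,
\begin{equation}\label{norm}
 \frac{\|\omega^+\|}{\|\omega\|}=\sqrt{(1+pR)^2+p^2\|v\|^2}
 \le(1+pR)\exp(p\|v\|^2),\qquad \|\hat\omega^+-\hat\omega\|\le2p\|v\|.
\end{equation}
The bounds on the spectrum of $A(\hat z)$ and on $B$ give
\begin{equation}\label{var}
 R^2+\|v\|^2=\|A(\hat z)\hat\omega\|^2\ge
 \max\Big\{(1-\epsilon_0)|R|,\ (1-\epsilon_0)^2\frac{\|\xi\|^2}{\|\omega\|^2}\Big\}.
\end{equation}

\begin{Lemma}\label{L:step}
Every step \eqref{step} satisfies
\[
 R^+-R\ge p\|v\|^2+\frac{\|z\|^2}{\|\omega\|^2}\,\frac{\|\Delta\|^2}{2p},
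\]
where the last term is omitted if $p=0$.
\end{Lemma}
\begin{proof}
If $p=0$, then exactly one of $h$ and $z$ vanishes, because $\nabla F(x_c)\ne0$.
So $\omega^+=\omega$, and $z^+$ is either $z\ne0$ or a positive multiple of $w$.
In both cases $R^+\ge R$.

Let $p>0$, $A=A(\hat z)$, and $p'=p/(1+pR)$. Then
\[
 \hat\omega^{+\top}A\hat\omega^+-R
 =\frac{2p'\|v\|^2+p'^2\,v^\top(A-RI)v}{1+p'^2\|v\|^2}\ge\frac32p\|v\|^2 .
\]
Next, $hw^\top\Delta=(z^+-z)^\top\Delta=\frac12(\|z\|+\|z^+\|)\|\Delta\|^2$.
Using $\|A(\Delta)\|\le2\|\Delta\|$ and \eqref{norm}, we get
\[
 \hat\omega^{+\top}A(\Delta)\hat\omega^+
 \ge\frac{2w^\top\Delta}{\|\omega\|^2}-8p\|v\|\|\Delta\|
 \ge\frac{\|z\|^2\|\Delta\|^2}{p\|\omega\|^2}-8p\|v\|\|\Delta\| .
\]
The two left sides add up to $R^+-R$. Since $8p\le\|z\|/\|\omega\|$, the negative
term is at most $\frac12p\|v\|^2+\|z\|^2\|\Delta\|^2/(2p\|\omega\|^2)$ in modulus.
\end{proof}

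Let $\Omega=2\exp(16/\epsilon_0)$. Let $c_1$ be the first index with
$\|\omega_c\|\ge\Omega$, and let $c_2$ be the first index $c\ge c_1$ with
$d_c<d_*$. An index that does not exist is taken to be $\infty$.

\begin{Lemma}\label{L:bal}
For $c\ge c_1$ there is no reflection, and
\[
 p_c>0,\qquad R_c\ge1-2\epsilon_0,\qquad \tfrac12\|\omega_c\|\le\|z_c\|\le4\|\omega_c\| .
\]
\end{Lemma}
\begin{proof}
Assume that $c_1<\infty$. If $R\le1-2\epsilon_0$, then \eqref{var} gives
$\|v\|^2\ge\epsilon_0R$. By \eqref{norm} and Lemma \ref{L:step}, such a step
increases $\log\|\omega\|$ by at most $2(R^+-R)/\epsilon_0$. The increments
$R^+-R$ add up to at most $8$, because $|R|\le2$ and there is at most one
reflection. Hence there is $c_0<c_1$ with $R_{c_0}>1-2\epsilon_0$ and
$\|\omega_{c_0}\|\le\Omega/2$.

From $c_0$ on there is no reflection, and $R$ and $\|\omega\|$ are nondecreasing.
For $c>c_0$ we have $F(x_c)>0$, and thus $p_c>0$. Each step from $c_0$ on satisfies
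\[
 \|z^+\|^2-\|z\|^2\ge2h\Phi=pR\|\omega\|^2\ge\tfrac13(\|\omega^+\|^2-\|\omega\|^2).
\]
Summation gives $\|z_c\|^2\ge\|\omega_c\|^2/4$ for $c\ge c_1$.

For the upper bound, consider $Q=2\|z\|^2-\|\omega\|^2$. The terms linear in $h$
cancel in $Q^+-Q$. So every step satisfies
\[
 Q^+-Q=h^2(2\|w\|^2-\|A(z)\omega\|^2)
 \le h^2\|\xi\|^2\big(2(1+\epsilon_0)^2\|X\|^2-(1-\epsilon_0)^2\|z\|^2\big).
\]
This is nonpositive if $\|z\|\ge2\|\omega\|$. Otherwise $\|z^+\|\le3\|\omega\|$,
and $Q^+\le18\|\omega\|^2$. By induction,
$Q_c\le18\max\{1,\|\omega_1\|,\ldots,\|\omega_c\|\}^2$. For $c\ge c_1$ the maximum
is $\|\omega_c\|$, which gives $\|z_c\|\le4\|\omega_c\|$.
\end{proof}

\subsection{Persistence of the decoy}

By \eqref{step}, all rows of the decoy undergo the same linear map:
\begin{equation}\label{decoy}
 U^+=U(I+pA'),\qquad
 A'=\begin{bmatrix}0&D\hat z\\ (D\hat z)^\top&0\end{bmatrix}.
\end{equation}
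The matrix $A'$ has simple eigenvalues $\pm\mu$, and its other eigenvalues are
zero. Thus $\det(I+pA')=1-p^2\mu^2$, so the loss of volume is of second order in
$p$. This controls the first phase. We write $s_{\min}$ for the least singular value.

\begin{Lemma}\label{L:one}
For every finite $c\le c_1$, we have $s_{\min}(U_c)\ge C^{-N}\gamma^2\|\omega_c\|$.
\end{Lemma}
\begin{proof}
Put $T=\sum_{j<c}p_j$ and
\[
 \Theta=(N+1)\log(2\Omega)+\log(1/\gamma)+6\epsilon_0T\ge1 .
\]
Let $j\le c$. Then $\|U_j\|\le\|\omega_j\|\le2\Omega$. Since
$1-p^2\mu^2\ge\exp(-6\epsilon_0p)$, the product of the $N+1$ singular values of
$U_j$ is at least $\gamma\exp(-6\epsilon_0T)$. As $u$ is a column of $U$, we obtain
\begin{equation}\label{range}
 2\Omega e^{-\Theta}\le s_{\min}(U_j)\le\|\xi_j\|\le\|\omega_j\|\le2\Omega .
\end{equation}

We now bound $T$ in terms of $\Theta$. The sequence $R_j$ is nondecreasing except
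at the reflection. So the steps $j<c$ split into at most six intervals, with no
reflection between two steps of one interval, on each of which $R_j<-\frac12$, or
$|R_j|\le\frac12$, or $R_j>\frac12$.

On an interval of the first or third kind, \eqref{norm} shows that
$\log\|\omega\|$ is monotone and changes by at least $p/4$ in each step. By
\eqref{range}, such an interval contributes at most $4\Theta$ to $T$.

On an interval of the second kind, \eqref{var} gives
$R^2\le\frac23(R^2+\|v\|^2)$. With \eqref{range}, it follows that
\[
 \|v\|^2\ge\tfrac13(R^2+\|v\|^2)\ge\tfrac18(|R|+e^{-2\Theta}).
\]
Lemma \ref{L:step} then yields
\[
 \int_R^{R^+}\frac{\mathrm dy}{|y|+e^{-2\Theta}}\ge\frac{p/8}{1+p/8}\ge\frac p9 .
\]
The integral over $[-2,2]$ is at most $7\Theta$, so this interval contributes at
most $63\Theta$.

Altogether $T\le142\Theta$, and thus $6\epsilon_0T\le\Theta/2$. By the definition
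of $\Theta$, we get $e^{-\Theta}\ge\gamma^2(2\Omega)^{-2N-2}$. The lemma follows
from \eqref{range}.
\end{proof}

The second phase may be arbitrarily long and may pass near saddle points. During
it, one combination of the rows of $U$ keeps pace with $\omega$.

\begin{Lemma}\label{L:two}
For every finite $c\le c_2$, we have $\sigma_c\ge C^{-N}\gamma^2$.
\end{Lemma}
\begin{proof}
By Lemma \ref{L:one}, we may assume that $c_1<c$. The vector
$\phi=(D\hat z/\mu,1)/\sqrt2$ is a unit eigenvector of $A'$ for $\mu$. Since
$U_{c_1}$ has full column rank, there is a unit vector $\mathbf n\in\REAL^r$ such
that $U_{c_1}^\top\mathbf n$ is a positive multiple of $\phi_{c_1}$ of norm at
least $s_{\min}(U_{c_1})$. For $j\ge c_1$, put $y_j=U_j^\top\mathbf n$, and let
$\vartheta_j$ be the angle between $y_j$ and $\phi_j$. Then
$\vartheta_{c_1}=0$ and $y^+=(I+pA')y$.

Suppose that $\vartheta\le\pi/4$. Multiplication by $I+pA'$ divides
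$\tan\vartheta$ by at least $1+p\mu$, so it reduces $\vartheta$ by at least
$p\vartheta/4$. The angle between $\phi$ and $\phi^+$ is at most $3\|\Delta\|$.
Thus $\vartheta^+\le(1-p/4)\vartheta+3\|\Delta\|$, and by convexity
\[
 (\vartheta^+)^2\le(1-p/4)\vartheta^2+36\|\Delta\|^2/p .
\]
After $c_1$, the total increase of $R$ is at most $3\epsilon_0$. Lemmas
\ref{L:step} and \ref{L:bal} therefore give
$\sum_{j\ge c_1}\|\Delta_j\|^2/p_j\le24\epsilon_0$. By induction,
$\vartheta_j^2\le864\epsilon_0<(\pi/4)^2$ for all $j\ge c_1$. By summation,
$\sum_{j\ge c_1}p_j\vartheta_j^2\le1$.

For the steps $c_1\le j<c_2$, Lemma \ref{L:land}(i) gives $R\le\mu$. Hence
\[
 \frac{\|y^+\|}{\|y\|}\ge1+p\mu\cos2\vartheta\ge(1+p\mu)(1-2p\vartheta^2),\qquad
 \frac{\|\omega^+\|}{\|\omega\|}\le(1+p\mu)\exp(R^+-R).
\]
The factors $1+p\mu$ cancel. Therefore
$\sigma_c\ge\|y_c\|/\|\omega_c\|\ge C^{-1}\|y_{c_1}\|/\|\omega_{c_1}\|$, and
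Lemma \ref{L:one} completes the proof.
\end{proof}

In the third phase, the remaining path is too short to remove the decoy.

\begin{Theorem}\label{T:trap}
There is an absolute constant $C_1$ with the following property. If
$\det(U_1^\top U_1)\ge C_1^N\rho$, then every short-step sequence that starts at
$x_1$ satisfies $F(x_c)\le\lambda_0$ for all $c$.
\end{Theorem}
\begin{proof}
By \eqref{FR} and Lemma \ref{L:land}(ii), it suffices to show that
$\sigma_c\ge5\rho$ for all $c$. Let $C_2>5$ be an absolute constant to be chosen
below. By Lemma \ref{L:two}, we can choose $C_1$ so that $\sigma_c\ge C_2\rho$
for $c\le c_2$.

Consider a step with $c\ge c_2$. Then $-d_*\le d^+\le d\le d_*$. By \eqref{norm}
and Lemma \ref{L:step},
\begin{equation}\label{tiny}
 |\sigma^+-\sigma|\le\|\hat\omega^+-\hat\omega\|\le(d-d^+)^{1/2}=O(\rho^2).
\end{equation}
Let $w^\perp$ be the component of $w$ orthogonal to $z$, so that
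$\nabla R=(2v,\,2w^\perp/\|\omega\|^2)$. Lemma \ref{L:bal} gives
\[
 \|\Delta\|\ge\frac{h\|w^\perp\|}{\|z^+\|}\ge\frac{p\|w^\perp\|}{20\|\omega\|^2}.
\]
Together with Lemma \ref{L:step} and \eqref{norm}, this implies
\begin{equation}\label{desc}
 \|\nabla R\|\,\|\hat\omega^+-\hat\omega\|\le p\|\nabla R\|^2\le C(d-d^+).
\end{equation}

Suppose that $c''$ is the first index with $\sigma_{c''}<5\rho$. Let $c'$ be the
last earlier index with $\sigma_{c'}\ge C_2\rho$. Then $c'\ge c_2$. For
$c'<c<c''$ we have $5\rho\le\sigma_c\le C_2\rho\le1/10$, and $d_c\ge0$. Lemma
\ref{L:land}(iii), \eqref{desc}, and concavity give
\[
 \|\hat\omega_{c+1}-\hat\omega_c\|\le C\big(d_c^{1/4}-d_{c+1}^{1/4}\big),
 \qquad c'<c<c''-1 .
\]
If $d_c=0$, this follows from \eqref{tiny} instead. We sum these inequalities and
use \eqref{tiny} for the steps $c'$ and $c''-1$. This gives
\[
 (C_2-5)\rho\le\sigma_{c'}-\sigma_{c''}\le Cd_*^{1/4}+O(\rho^2)\le C\rho ,
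\]
where $C$ does not depend on $C_2$. For large $C_2$ this is a contradiction.
\end{proof}

\section{On the probability of reaching the extreme eigenvalue}

We now state the main result. Probabilities refer to the uniform distribution on
the unit sphere.

\begin{Theorem}\label{T:main}
There is an absolute constant $\delta\in(0,1/4)$ with the following property. Let
$k\ge3$, $n\ge2k$, and $2^{-2^{\delta\sqrt n}}\le\eps\le\delta$. Then there are a
connected $k$-partite $k$-graph with at most $n$ vertices and at most $n$ edges,
and a set $\mathscr S$ of unit vectors, such that:
\begin{itemize}
\item[(i)] $\lambda\le k^{1-k/2}/\delta$;
\item[(ii)] every short-step sequence with $x_1\notin\mathscr S$ satisfies
$\sup_cF(x_c)<(1-\eps)\lambda$;
\item[(iii)] $\Pr(\mathscr S)\le\eps^{\delta n/\log_2\log_2(1/\eps)}$, and
$\Pr(\mathscr S)\le\eps^{\delta n}$ if $\eps\ge2^{-\delta n}$.
\end{itemize}
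\end{Theorem}
\begin{proof}
We choose $m$ and $\ell$ so that $\eps^{1/9}\le\rho\le\eps^{1/18}$. If
$\eps\ge2^{-\delta n}$, we take $m=1$, and then $\ell\le\delta n$. Otherwise we
take $\ell=0$, and then $m\le\log_2\log_2(1/\eps)\le\delta\sqrt n$. Both choices
are possible for small $\delta$, and $\rho\le\delta^{1/18}$ is as small as we need.

Let $q=\lfloor n/(C_3m)\rfloor$ and $r=4q$, where $C_3$ is a large absolute
constant. If $\delta$ is small in terms of $C_3$, then $q\ge\max\{m,\ell,N\}$. By
\eqref{size}, the hypergraph $G_k(m,\ell,r)$ has at most $n$ vertices and $n$
edges. Let $\mathscr S$ be the set of initial points with
$\gamma^2=\det(U_1^\top U_1)<C_1^N\rho$. Assertions (i) and (ii) follow from
\eqref{gap} and Theorem \ref{T:trap}.

For (iii), write $x_1=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard
Gaussian. Then $\gamma^2\|\mathbf g\|^{2N+2}$ is the Gram determinant of a
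Gaussian $r\times(N+1)$ matrix. It is distributed as a product of independent
chi-square variables with $r,r-1,\ldots,r-N$ degrees of freedom
\cite[Section 3.2]{Mui}. For $j\ge3q$ degrees of freedom, the moment of order
$-q$ is $\prod_{i=1}^q(j-2i)^{-1}\le q^{-q}$. Also, $\gamma$ is independent of
$\|\mathbf g\|$, and $\mathbb E\|\mathbf g\|^{-2q(N+1)}\ge n^{-q(N+1)}$ by
Jensen's inequality. Hence $\mathbb E\gamma^{-2q}\le(n/q)^{q(N+1)}$. Markov's
inequality gives
\[
 \Pr(\mathscr S)\le\big(C_1^N(n/q)^{N+1}\rho\big)^q\le\big((Cm)^{Cm}\rho\big)^q .
\]
Since $2^m\le\log(1/\rho)$ and $\rho$ is small, we have $(Cm)^{Cm}\le\rho^{-1/2}$.
Thus $\Pr(\mathscr S)\le\eps^{q/36}\le\eps^{\delta n/m}$.
\end{proof}

For the opposite direction, we use a special case of a theorem of Jeronimo,
Perrucci, and Tsigaridas \cite[Theorem 1]{JPT}. Consider a compact connected
component of the real zero set of $i$ polynomials in $j\ge2$ variables, and one
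further polynomial. Suppose that all of them have degree at most an even number
$L$ and integer coefficients of modulus at most $H\ge2i+2j$. Then the minimum of
the further polynomial on that component is zero or has modulus at least
$(2^{4-j/2}HL^j)^{-j2^jL^j}$.

\begin{Theorem}\label{T:low}
Let $k\ge4$ be even, and let $G$ be any $k$-graph with $n$ vertices and at least
one edge. For $0<\eps<1$, a random unit vector satisfies $F(x)>(1-\eps)\lambda$
with probability at least $(\sqrt\eps/(\pi k))^n$. For every $\nu>0$, CEST
satisfies $F(x_c)\to\lambda$ with probability at least $2^{-k^{Cn}}$.
\end{Theorem}
\begin{proof}
Within the angle $\vartheta=\sqrt\eps/k$ of a maximizer, we have
$F\ge\lambda-k^2\lambda\vartheta^2/2>(1-\eps)\lambda$. By concavity of the sine on
$[0,\pi]$, this cap has probability at least $(\vartheta/\pi)^{n-1}$.

Pairs $(x,x')$ of critical points are defined by $\|x\|^2=1$,
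$\nabla F(x)=kF(x)x$, and the same equations for $x'$. The polynomial
$F(x)-F(x')$ is constant on each connected component of this set. We apply the
cited bound with $i=2n+2$, $j=2n$, $L=k+2$, and $H=k^2+8n+4$. It shows that
distinct Z-eigenvalues differ by at least $2^{-k^{Cn}}$. Since $\lambda\le kn^k$,
there is $\eps\ge2^{-k^{Cn}}$ such that $\lambda$ is the only Z-eigenvalue above
$(1-\eps)\lambda$. From the corresponding cap, the values $F(x_c)$ of CEST must
converge to $\lambda$.
\end{proof}

\begin{Corollary}\label{C:cest}
There are $\nu_0>0$ and $k_0$, depending only on $\kappa_\epsilon$, with the
following property. Let $k\ge4$ be even. Suppose that $\nu=1$ and $k\ge k_0$, or
that $\nu\le\nu_0$. Apply CEST to $\nu\Adj$ from a random initial point. Let
$\varsigma(n,\eps)$ be the least probability of the event
$\lim_cF(x_c)\ge(1-\eps)\lambda$ over all $k$-graphs with at most $n$ vertices.
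Then, for all large $n$,
\[
 2^{-k^{Cn}}\le\varsigma(n,0)\le2^{-2^{\delta\sqrt n}},
\]
and
\[
 \Big(\frac{\sqrt\eps}{\pi k}\Big)^n\le\varsigma(n,\eps)\le\eps^{\delta n}
 \qquad\text{for }2^{-\delta n}\le\eps\le\delta .
\]
Both upper bounds, and the lower bound for $\eps>0$, also hold for the shifted
power method, for every $k\ge3$ and every shift $\alpha\ge2/(\delta\epsilon_0)$.
\end{Corollary}
\begin{proof}
On the hypergraphs of Theorem \ref{T:main}, we have
$\nu k^2\lambda\le\nu k^{3-k/2}/\delta$. The factor $k^{3-k/2}$ is bounded and
tends to zero, so Lemma \ref{L:cest} applies in both cases. Also,
$k\lambda\le2/\delta$, so the shifted power method takes short steps. The upper
bounds follow from Theorem \ref{T:main}. For the first one, take
$\eps=2^{-2^{\delta\sqrt n}}$. The lower bounds follow from Theorem \ref{T:low}.
Its cap estimate is valid for every $k$, and the shifted power method is monotone
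for $\alpha>(k-1)\lambda$ \cite{KM}.
\end{proof}

By the union bound, these methods need at least $\frac12\,2^{2^{\delta\sqrt n}}$
restarts in the worst case to find $\lambda$ with probability $\frac12$. Theorem
\ref{T:main} bounds all iterates, so no stopping rule changes this conclusion.

\section{Conclusion}

The success probability in the guarantee of Chang, Chen, and Qi can be doubly
exponentially small, even for connected hypergraphs with linearly many edges. In
this extreme case the eigenvalue gap that we exhibit is also doubly exponentially
small, and Theorem \ref{T:low} shows that so small a probability requires so
small a gap. A small constant relative error already needs exponentially many
restarts. We have not optimized the constants, and the results are asymptotic.

Three questions remain open. First, our bounds leave
$\log\log(1/\varsigma(n,0))$ between the orders $\sqrt n$ and $n$. Second, our
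upper bounds use short steps, so they do not cover unscaled CEST for small $k$,
where the L-BFGS updates can be active. Third, we have not treated H-eigenvalues
or the Laplacian and signless Laplacian tensors.

\section*{Appendix}

We prove Lemma \ref{L:error}. If $E$ exceeds a small absolute constant, we take
$\zeta^*=0$ and $z^*=0$, and all assertions hold. Assume therefore that
$\epsilon=E^{1/2}$ is small.

First, put $b'_i=b_i-2^{-i}a_m$, so that $b'_0=0$. By \eqref{gd}, the vector
$(2b'_i-b'_{i-1})_{i=1}^\ell$ has norm at most $\epsilon$. The triangle
inequality gives $\|b'\|\le\epsilon$. Thus $\|b\|\le\|a\|/\sqrt3+\epsilon$, and
$\|a\|\ge0.6$. Let $\theta=a^\top z$. By \eqref{ga} and Lagrange's identity,
\[
 \|a-\theta z\|^2=\|a\|^2-\theta^2\le\epsilon^2 .
\]
Hence $\frac12\le|\theta|\le1$.

Second, we replace $a$ by $\theta z$ in \eqref{gb}, \eqref{gc}, and \eqref{gf}.
This changes the vector of these components by $O(\epsilon)$ in norm. We obtain
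\[
 z_\is^2+z_\io^2=O(\epsilon),\qquad z_0^2=\sum_{j=1}^{m+1}z_j^2+O(\epsilon),
\]
and so $z_0^2=\frac12+O(\epsilon)$. Put $y_j=z_j/z_0$, $e_1=y_1-\frac18$, and
$e_{j+1}=y_{j+1}-y_j^2$ for $1\le j<m$. By \eqref{gc}, we have
$\|e\|=O(\epsilon)$, which is at most $\frac18$. By induction, $|y_j|\le\frac14$
for $1\le j\le m$. Therefore
\[
 |y_{j+1}-t_{j+1}|\le\tfrac12|y_j-t_j|+|e_{j+1}|,\qquad 1\le j<m,
\]
and the vector $(y_j-t_j)_{j=1}^m$ has norm at most $2\|e\|$. It follows that
$y_{m+1}^2=t_{m+1}^2+O(\epsilon)$. Since $t_{m+1}\ge\frac12$, we get
$y_{m+1}=\pm t_{m+1}+O(\epsilon)$.

Third, let $t'$ be $t$ with this sign in position $m+1$. Define
\[
 z^*=z_0t',\qquad a^*=\theta z^*,\qquad b^*_i=2^{-i}a^*_m .
\]
This is a zero of $\Gamma$, and $|b^*_\ell|=|\theta z_0|\rho\le\rho$. The
estimates above give $\|V'\|=O(\epsilon)$ and $\|V''\|=O(\epsilon^{1/2})$.

Finally, $|a_0|\ge\frac14$ and $|b_\ell|\le\rho+O(\epsilon)$. By \eqref{ge},
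\[
 |z_\io|\le4(\epsilon+|b_\ell||z_\is|)=O(\epsilon+\rho\,\epsilon^{1/2}).
\]
Hence $z_\io^2=O(\epsilon^2+\rho^2\epsilon)=O(E+\rho^4)$. \qed

\end{document}
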